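# Learning the probability of rare events from fewer extremes than variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Multivariate extreme value methods estimate the failure probability of a system of $d$ variables from about $k$ extreme observations per variable, usually through their ranks. For unstructured dependence, existing finite-sample bounds need $k$ to grow polynomially with $d$, and the usual empirical estimator can fail completely when $k<d-1$. We show that $k=o(d)$ is enough. For every monotone failure set and every tail dependence structure, a rank-based estimator achieves the rate $\sqrt{d/(k\log d)}$, up to bias terms, as soon as $k\ge d(\log\log d)^6/\log d$. No smoothness, sparsity or marginal model is assumed, and the guarantee holds simultaneously for $e^{\sqrt d}$ prescribed sets. The rate is minimax optimal, already for one value of the stable tail dependence function. The main tool is a dimension-free method for imitating an enlarged Poisson sample with a signed measure.

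## 1 Introduction

Risk assessment often concerns events that have seldom or never been observed. Extreme value theory (EVT) reaches them by extrapolating from the largest available observations. Consider a system exposed to loads $X=(X^1,\dots,X^d)$, such as river levels or financial losses. It may fail when one load passes its limit, when several do, when overloaded links disconnect a network, or when the total loss is too high. All these rules are monotone: raising a load never repairs the system. If $U$ is the vector of marginal exceedance probabilities of $X$, then EVT gives, for small $t$,
$$\mathbb P(U\in tA)\simeq t\,\Lambda(A).$$
Here $A$ describes the failure rule and $\Lambda$ is the *exponent measure*. For the first rule above, $\Lambda(A)$ is a value of the *stable tail dependence function* (STDF). The task is to learn $\Lambda(A)$ from $n$ observations with unknown margins, when the approximation is trusted only for $t\le k/n$.

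In fixed dimension the problem is well understood. See Huang (1992), Drees and Huang (1998) and Einmahl et al. (2012) for the STDF, and de Haan and Sinha (1999) and Drees and de Haan (2015) for failure sets. Goix, Sabourin and Clémençon (2015) gave the first finite-sample bound for the empirical STDF, of order $d\sqrt{\log d/k}$ uniformly on a box. Lhaut et al. (2022) refined the underlying inequality. Clémençon et al. (2023) treated angular sets under boundary conditions, again with polynomial dependence on $d$. Engelke et al. (2021) and Bücher et al. (2026) allow very large $d$ for collections of low-dimensional margins, but the latter's bound for the full STDF contains the term $d/\sqrt k$. Other high-dimensional methods impose structure, such as a factor model (Boulin and Bücher, 2026).

These results leave open how many extremes are needed to assess a general $d$-variate failure probability. We show that fewer than $d$ suffice, and that the optimal error is of order
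$$\sqrt{\frac{d}{k\log d}}.$$

The obstacle is that a small rank gives only a rough idea of an observation's position. We build a random signed measure whose expectation behaves like a measurement of that position against a sample about $\log d$ times larger. Its fluctuations are huge, and they average out only if different observations have nearly independent errors. Events that hit many coordinates at once destroy this independence. We therefore remove those events from the comparison, and use the homogeneity of $\Lambda$ to learn the effect of removing them.

Logarithmic gains over plug-in estimators are known for additive functionals and for species extrapolation (Lepski et al., 1999; Cai and Low, 2011; Valiant and Valiant, 2011; Orlitsky et al., 2016). The closest result is that of Jiao et al. (2018) on the $L_1$ distance, and our lower bound embeds their problem. Our upper bound needs a different method, because a failure rule may couple arbitrarily many coordinates with arbitrarily correlated errors.

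Section 2 sets up the problem. Section 3 presents the enlargement tool, and Section 4 states the main results and proves the upper bound. Section 5 discusses limitations. The remaining proofs are in the appendices.

## 2 Background in extreme value theory

Let $X_1,\dots,X_n$ be independent copies of $X\in\mathbb R^d$, whose marginal distribution functions $F_j$ are continuous and unknown. Put $U^j=1-F_j(X^j)$, so that extreme values correspond to small coordinates. Let $\tilde F(x)=\mathbb P(\exists j:U^j\le x_j)$. We assume that the STDF exists:
$$l(x)=\lim_{t\to0}t^{-1}\tilde F(tx),\qquad x\in[0,\infty)^d. \tag{1}$$
Then $l(x)=\Lambda(A_x)$, where $A_x=\{u:\exists j,\ u_j<x_j\}$ and $\Lambda$ is a measure on $[0,\infty]^d\setminus\{\infty\}$. By the spectral representation (de Haan and Ferreira, 2006, Chapter 6), there is a random vector $W\ge0$, with $\sum_jW_j=d$ and $\mathbb EW_j=1$, such that
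$$\Lambda(A)=\mathbb E\int_0^\infty \mathbf 1\{(r/W_1,\dots,r/W_d)\in A\}\,dr. \tag{2}$$
In particular, $\Lambda(sA)=s\Lambda(A)$ and $\Lambda(u_j\le s)=s$.

A **failure set** is a Borel set $A\subset\{u\in[0,\infty]^d:\min_ju_j<1\}$ such that $u\in A$ and $v\le u$ imply $v\in A$. It is **censored** if membership depends only on $(u_j\wedge1)_{j\le d}$. For $x\in[0,1]^d$, the set $A_x$ is a censored failure set, as is any nonconstant increasing Boolean combination of the events $\{u_j<x_j\}$. The aggregate-loss sets $\{\sum_ja_ju_j^{-\gamma_j}>\sum_ja_j\}$, with $a_j,\gamma_j>0$, are failure sets too.

We measure the bias by
$$b_A(t)=\sup_{0<s\le t}\big|s^{-1}\mathbb P(U\in sA)-\Lambda(A)\big|,\qquad b(t)=\sup_{A\text{ censored}}b_A(t). \tag{3}$$
Assumption (1) alone implies $b(t)\to0$ as $t\to0$. Moreover, $b(t)=0$ when $\tilde F=l$ on $[0,t]^d$. Appendix C proves both facts.

With known margins, the estimator $k^{-1}\sum_i\mathbf 1\{U_i\in(k/n)A\}$ has variance at most $(\Lambda(A)+b_A(k/n))/k$. For a single set, all dependence of the stochastic error on $d$ therefore comes from the margins.

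## 3 Virtual enlargement of a Poisson sample

Suppose we want the masses $s_j=\nu(A_j)$ of several overlapping sets, and we observe Poisson points with intensity proportional to $\nu$. Below, $\|\cdot\|$ is the total variation norm and $\dagger$ is an extra outcome meaning "no answer".

**Theorem 1.** *Let $\nu$ be a finite measure, $A_1,\dots,A_m$ measurable sets, and $s_j=\nu(A_j)$. Fix $\tau>0$, half-widths $h_1,\dots,h_m>0$ and an integer $N\ge1$. From two independent Poisson processes of intensity $\tau\nu$, one can construct a signed measure $\mathsf m$ on $\mathbb R^m\cup\{\dagger\}$ such that:*

1. *$\|\mathsf m\|\le33^N$ always;*
2. *$\mathbb E\mathsf m$ is a probability measure;*
3. $\displaystyle \mathbb E\mathsf m\Big(\prod_j[s_j-h_j,s_j+h_j]\Big)\ge1-\frac{104}{\tau N}\sum_j\frac{s_j}{h_j^2}.$

*The construction uses only $\tau$, $h$, $N$ and, for each point of $\bigcup_jA_j$, the list of sets containing it. It is measurable in $h$.*

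The proof is in Appendix A. It first estimates the phase $e^{i\langle\omega,s\rangle}$, by analytic continuation, with a statistic whose mean has modulus at most one. Fourier inversion then gives an estimate of a unit vector of $L^2(\mathbb R^m)$ supported near $s$. The product of two independent such estimates has a nonnegative mean.

**Remark 1 (Interpretation).** With a Poisson sample of intensity $N\tau\nu$, Chebyshev's inequality and a union bound would give item 3 for the ordinary normalized counts, with constant $1$. On average, then, $\mathsf m$ acts as a sample enlarged by a factor of order $N$. The price is $33^N$, whatever the number of sets and their overlaps.

**Remark 2 (Related ideas).** The proof borrows two devices from quantum algorithms, although everything here is classical. Recovering a vector from its phases by Fourier inversion is the method of Jordan (2005) and Cornelissen et al. (2022). Turning a mean into a phase through a Cayley transform appears in Kothari and O'Donnell (2023).

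## 4 A bound on failure probabilities

Throughout, $c$ and $C$ in bounds denote positive absolute constants whose values may change. The following is the main result.

**Theorem 2.** *Let $d\ge3$, $k\le n$ and $\sqrt{d/(k\log d)}\le\varepsilon\le1$. There is a randomized estimator $A\mapsto\widehat\Lambda(A)$, using the data only through their ranks, with the following property. Suppose that $b(k/n)\le\varepsilon/\log^3d$, and let $\mathcal A$ be any fixed family of at most $e^{\sqrt d}$ failure sets. Then, with probability at least $0.9$, every $A\in\mathcal A$ satisfies*
$$|\widehat\Lambda(A)-\Lambda(A)|\le C\left[\varepsilon\Lambda(A)+\frac{d}{k\log d}\Big(\frac1\varepsilon+(\log\log d)^3\Big)+b_A(k/n)\right]. \tag{4}$$

The lower bound concerns the single point $x^*=(\frac1{d-1},\dots,\frac1{d-1},1)$. It is proved in Appendix B.

**Theorem 3.** *Let $d\ge C$, $k\ge Cd/\log d$ and $n\ge4dk$. For every estimator $\hat l$, rank-based or not, there is a distribution with continuous margins and $b(k/n)=0$ such that*
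$$\mathbb P\left(\Big|\frac{\hat l}{l(x^*)}-1\Big|>c\sqrt{\frac d{k\log d}}\right)\ge\frac13 .$$

Taking the smallest allowed $\varepsilon$ in Theorem 2 gives the exact rate.

**Corollary 4.** *Let $d\ge C$, $k\ge d(\log\log d)^6/\log d$ and $n\ge4dk$. Consider the distributions with $b(k/n)=0$ and the loss $|\widehat\Lambda(A)-\Lambda(A)|/(1\vee\Lambda(A))$. At confidence $0.9$, the minimax error for the hardest censored failure set is of order $\sqrt{d/(k\log d)}$. The same holds for the relative error at the hardest value of the STDF.*

For the last assertion, rescale $x$ so that $\max_jx_j=1$, which gives $l(x)\ge1$.

**Remark 3 (Comparison with the empirical STDF).** The empirical STDF uses the $\lfloor kx_j\rfloor$ largest observations of coordinate $j$. If $k<d-1$, it equals $1$ at $x^*$ whatever the data, whereas $l(x^*)$ can be anywhere in $[1,2]$. Theorem 2 gives consistency as soon as $k\gg d(\log\log d)^3/\log d$, under its bias condition.

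**Remark 4 (Confidence).** Split the sample into $O(\log(1/\delta))$ blocks and take the median of the estimates. This raises the confidence to $1-\delta$, with $k$ divided by the number of blocks and $k/n$ unchanged.

### 4.1 The estimator

Fix a small absolute constant $\varepsilon_0$ and a large absolute constant $d_0$. If $\varepsilon>\varepsilon_0$, then $\widehat\Lambda=0$ satisfies (4). So assume $\varepsilon\le\varepsilon_0$, which forces $n\ge\varepsilon_0^{-2}$. Write $b$ and $b_A$ for the biases at $k/n$, and set
$$L=\log d,\qquad K=k/24,\qquad \Delta=\frac d{\varepsilon L},\qquad\theta=e^{6\varepsilon},$$
$$\sigma=(\varepsilon L)^{-2},\qquad B=L^3,\qquad\lambda=B\sigma=L/\varepsilon^2,\qquad M=\lceil L^6\rceil .$$

**Two samples.** Draw independent Poisson variables $n_1,n_2$ of mean $n/4$. Return $0$ if $n_1+n_2>n$, which has probability at most $2/n\le0.01$. Allowing for this event, we may analyse the estimator as if the sample were infinite.

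Represent $X_i$ by the unobserved point $(n/4)U_i$. The first $n_1$ points form $\Pi$, and the next $n_2$ form $\Pi'$. These are independent Poisson processes. Their common intensity $\mu$ has Lebesgue margins on $[0,n/4]$, and
$$|\mu(sA)-s\Lambda(A)|\le s\,b_A\qquad(0<s\le k/4). \tag{5}$$
For any point $u$, define its ranks by $\hat u_j=\#\{v\in\Pi:v_j\le u_j\}$.

**Form of the estimator.** For a failure set $A$, let
$$f(u)=\int_1^2\mathbf 1\{u\in rKA\}\,dr,\qquad\rho(u,v)=\max_j|\log(u_j/v_j)|.$$
If $u\in rKA$, monotonicity gives $v\in e^{\rho(u,v)}rKA$. Hence
$$|f(u)-f(v)|\le1\wedge2\rho(u,v),\qquad f(u)=f(v)=0\ \text{ if }\rho(u,v)\le1\text{ and }u\notin6KA. \tag{6}$$
The estimator is
$$\widehat\Lambda(A)=\frac2{3K}\sum_{u\in\Pi}\big(f(\hat u)+c_u\big),$$
where the corrections $c_u$ are defined below. For $d<d_0$, take $c_u=0$. For $d\ge d_0$, note that $M\le d$ and $5B\lambda\le5kL^5/d<k/4$.

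**Local points.** Let $H(a)$ be the set of points with at least $M$ coordinates $\le a$. Call $z$ *local* if $\hat z\notin H(\lambda)$. Given $\Pi$, the local points of $\Pi'$ form a Poisson process, whose intensity we call $\nu$. For $a\in[\sigma,2\lambda]$, put
$$G_j(a)=\nu(z_j\le a),\qquad \widehat G_j(a)=\frac1B\,\#\{v\in\Pi:\hat v_j\le Ba,\ \hat v\notin H(B\lambda)\}.$$
Thus $\widehat G_j$ estimates $G_j$ from ranks that are $B$ times larger.

**Measuring a point.** For $u\in\Pi$, let $J=J(u)=\{j:\hat u_j\le\lambda\}$. If $J$ is empty, set $\tilde u=\hat u$ and $c_u=0$. Otherwise we measure $s=(G_j(u_j))_{j\in J}$ in successive rounds, each with a precision $\eta$ and a share $\tau$.

- First come $m=1+\lceil\log_4(12B)\rceil$ *coarse* rounds, with $\eta=1/8$ and $\tau=1/(2m)$.
- Then come *fine* rounds, labelled $i=I,I-1,\dots,0$, with $\eta=2^i\varepsilon$ and $\tau=1/(4(i+1)^2)$. Here $I$ is the largest integer with $2^I\varepsilon\le\min(1/8,\varepsilon L)$.

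The shares sum to at most one. By randomly marking the local points of $\Pi'$, give each round two independent Poisson processes of intensity $\tau\nu/2$. The same marks serve for all $u$. The round has degree $N=\lfloor\tau L/30\rfloor$. Since $m$ and $I$ are $O(\log L)$, we have $N\ge\max(1,\tau L/60)$ for $d\ge d_0$.

Maintain a box $Q$, initially $[\sigma,2\lambda]^J$, and call its upper corner $\beta$. In each round, apply Theorem 1 to the sets $\{z:z_j\le u_j\}$, $j\in J$, with $h_j=\eta\beta_j$. An outcome $y$ replaces $Q$ by $Q\cap\prod_j[y_j-h_j,y_j+h_j]$. If this intersection is empty, or the outcome is $\dagger$, the box is left unchanged. After the last round, set $\tilde u_j=\hat u_j$ for $j\notin J$, and
$$\tilde u_j=\inf\{a\in[\sigma,2\lambda]:\widehat G_j(a)\ge\beta_j\}\wedge2\lambda\qquad(j\in J).$$

Composing the signed kernels of the rounds gives a signed measure $\mathsf M_u$ on sequences of outcomes, with $\|\mathsf M_u\|\le33^{L/30}\le d^{1/8}$. Let $T$ be the projection onto $[-2\varepsilon L,2\varepsilon L]$, and define
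$$c_u=\int T\big(f(\tilde u)-f(\hat u)\big)\,d\mathsf M_u .$$
Every step uses only comparisons between observations within a coordinate.

The rounds use independent processes. By Fubini's theorem, $\mathbb E[\mathsf M_u\mid\Pi]$ is the composition of the expected kernels, so it is a probability measure. We call it the *virtual law* of $u$.

### 4.2 Proof of Theorem 2

For $0\le g\le1$, write $\Pi(g)=\sum_{u\in\Pi}g(u)$. The Poisson Laplace functional gives $\mathbb Ee^{\pm\varepsilon\Pi(g)}\le e^{(\pm\varepsilon+\varepsilon^2)\mu(g)}$. Hence, with probability at least $1-2e^{-y}$,
$$|\Pi(g)-\mu(g)|\le\varepsilon\mu(g)+y/\varepsilon. \tag{7}$$
By the maximal inequality for nonnegative supermartingales, the same bound holds simultaneously for the indicators of an increasing family of sets.

**Lemma 5 (Error of the ranks).** *Let $\delta(u)=1\wedge\rho(u,\hat u)$. For every $\eta>0$,*
$$\mathbb E\sum_{u\in\Pi}(\delta(u)-\eta)_+\le Cd/\eta .$$

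*Proof.* Let $P_a$ be Poisson with mean $a$, and put $\xi_a=1\wedge|\log((1+P_a)/a)|$. Since $\xi_a\le1\wedge2|(1+P_a)/a-1|$, we have $\mathbb E\xi_a^4\le Ca^{-2}$. Bounding the maximum over coordinates by a sum, Mecke's formula shows that the expectation is at most
$$d\int_0^\infty\mathbb E(\xi_a-\eta)_+\,da\le Cd\int_0^\infty\min(a^{-1/2},\eta^{-3}a^{-2})\,da\le Cd/\eta.\qquad\blacksquare$$

In Lemmas 6–9 we assume $d\ge d_0$. Let $W_*$ be the $M$-th largest coordinate of $W$, and define
$$\Gamma_j(a)=\mathbb E(aW_j-\lambda W_*)_+ .$$
This function is continuous and nondecreasing. It satisfies $\Gamma_j(a)\le a$, and $\Gamma_j(\alpha a)\ge\alpha\Gamma_j(a)$ for $\alpha\ge1$.

By (2), $\Lambda(u_j\le a,\ u\notin H(\alpha\lambda))=\alpha\Gamma_j(a/\alpha)$. The set $\{u_j\le a\}\cap H(\alpha\lambda)$ is a dilated censored failure set, and the margins of $\mu$ and $\Lambda$ agree. So (5) yields
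$$\big|\mu(u_j\le a,\ u\notin H(\alpha\lambda))-\alpha\Gamma_j(a/\alpha)\big|\le b\max(a,\alpha\lambda) \tag{8}$$
whenever this maximum is below $k/4$. The bias assumption says that $\lambda b\le\varepsilon\sigma$.

Call $u$ **regular** if $u\notin H(4B\lambda)$ and $\Gamma_j(u_j/2)\ge\sigma$ for every $j$ with $u_j\le2\lambda$. Define the cost
$$S(u)=\sum_j\frac{\mathbf 1\{u_j\le2\lambda\}}{\Gamma_j(u_j/2)\vee\sigma}.$$
Both notions are deterministic and do not depend on $A$.

**Lemma 6 (Irregular and costly points are rare).** *The irregular points have $\mu$-mass at most $7d\sigma$. For every $x>0$,*
$$\mu\big(S>x,\ u\notin H(4B\lambda)\big)\le5d/x .$$

*Proof.* Counting coordinates gives $\mu(H(4B\lambda))\le4dB\lambda/M\le4d\sigma$. Let $a_j=\sup\{a\le\lambda:\Gamma_j(a)\le\sigma\}$. Every other irregular point lies in some set $\{u_j\le2a_j\}\setminus H(2\lambda)$. By (8), this set has mass at most $2\sigma+2\lambda b\le3\sigma$. The first claim follows.

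Put $p_j=\mathbb E[W_j\mathbf 1\{W_j>2BW_*\}]\le1$. On the event in this expectation, $\lambda W_*\le\sigma W_j/2$. Hence $\Gamma_j(a)\ge ap_j/2$ for $a\ge\sigma$, and so
$$\Gamma_j(u_j/2)\vee\sigma\ge p_ju_j/4\qquad\text{for all }u_j.$$
If $u=r/W\notin H(4B\lambda)$ and $u_j\le2\lambda$, then $W_j\ge r/(2\lambda)>2BW_*$. Therefore $S(r/W)\le4V/r$ outside $H(4B\lambda)$, where
$$V=\sum_{j:p_j>0}W_j\mathbf 1\{W_j>2BW_*\}/p_j,\qquad \mathbb EV\le d.$$
Indices with $p_j=0$ almost surely do not contribute. By (2), the $\Lambda$-mass of $\{S>x\}\setminus H(4B\lambda)$ is at most $4d/x$.

Since $S$ is nonincreasing, this set is a difference of two nested censored failure sets dilated by $5B\lambda$. Passing from $\Lambda$ to $\mu$ thus adds at most $10B\lambda b\le10\lambda$. The set is empty if $x>M/\sigma$. For smaller $x$, we have $d/x\ge d\lambda/(BM)\ge10\lambda$. $\blacksquare$

Let $\mathcal E$ be the event that (7) holds, with $y=2L$, along the $3d$ increasing families
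$$\{u_j\le a\},\qquad\{u_j\le a\}\setminus H(\theta^{\pm1}B\lambda),\qquad 0\le a\le n/4.$$
Then $\mathbb P(\mathcal E)\ge1-6/d$, and $y/\varepsilon=2\varepsilon\lambda$. On $\mathcal E$, we have $\hat u_j/u_j\in[1/\theta,\theta]$ whenever $\lambda/2\le u_j\le n/4$. Consequently, for $\lambda\le a\le2B\lambda$,
$$u_j\le a/\theta\ \Longrightarrow\ \hat u_j\le a\ \Longrightarrow\ u_j\le\theta a. \tag{9}$$

**Lemma 7 (Recovering positions from local points).** *On $\mathcal E$, let $u\in\Pi$ be regular. Then $s\in[\sigma,2\lambda]^J$ and $\sum_{j\in J}1/s_j\le S(u)$. If the final box satisfies $\max_{j\in J}|\log(\beta_j/s_j)|\le\eta$ for some $\eta\le1/2$, then $\rho(\tilde u,u)\le\eta+49\varepsilon$.*

*Proof.* We first show that both $g=G_j$ and $g=\widehat G_j$ satisfy
$$\Gamma_j(a/\theta^2)-8\varepsilon\sigma\le g(a)\le\Gamma_j(\theta^2a)+8\varepsilon\sigma,\qquad\sigma\le a\le2\lambda. \tag{10}$$
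By (9), the set of nonlocal points lies between $H(\lambda/\theta)$ and $H(\theta\lambda)$. Thus (8) gives (10) for $G_j$. Since $Ba\ge\lambda$, we may combine (9), the definition of $\mathcal E$ and (8) to get
$$B\widehat G_j(a)\le\Pi\big(v_j\le\theta Ba,\ v\notin H(B\lambda/\theta)\big)\le(1+\varepsilon)\Big[\frac B\theta\Gamma_j(\theta^2a)+3B\lambda b\Big]+2\varepsilon\lambda,$$
$$B\widehat G_j(a)\ge\Pi\big(v_j\le Ba/\theta,\ v\notin H(\theta B\lambda)\big)\ge(1-\varepsilon)\big[B\theta\,\Gamma_j(a/\theta^2)-3B\lambda b\big]-2\varepsilon\lambda.$$
Dividing by $B$ proves (10) for $\widehat G_j$.

Let $j\in J$. By (9), $s_j\le u_j\le2\lambda$. Regularity gives $u_j\ge2\sigma$, and then
$$s_j\ge(2/\theta^2)\Gamma_j(u_j/2)-8\varepsilon\sigma\ge\Gamma_j(u_j/2)\ge\sigma.$$
This proves the first two claims. It also turns (10) into $\Gamma_j(\theta^2u_j)\ge(1-8\varepsilon)s_j$ and $\Gamma_j(u_j/\theta^2)\le(1+8\varepsilon)s_j$.

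Put $\alpha=e^{\eta+25\varepsilon}\le2$. Whenever the arguments lie in $[\sigma,2\lambda]$,
$$\widehat G_j(\alpha\theta^4u_j)\ge\alpha(1-16\varepsilon)s_j\ge\beta_j,\qquad\widehat G_j\Big(\frac{u_j}{\alpha\theta^4}\Big)\le\frac{1+24\varepsilon}\alpha s_j<\beta_j.$$
So $|\log(\tilde u_j/u_j)|\le\log(\alpha\theta^4)=\eta+49\varepsilon$. If an argument lies outside $[\sigma,2\lambda]$, the corresponding bound on $\tilde u_j$ is automatic. Finally, for $j\notin J$ we have $u_j>\lambda/\theta$, and the logarithmic error is at most $6\varepsilon$. $\blacksquare$

**Lemma 8 (Systematic error).** *There is a deterministic function $R\ge0$, not depending on $A$, with*
$$\mu(R)\le C\big(\Delta+d(\log L)^3/L\big),$$
*such that on $\mathcal E$, for all $A$ and all $u\in\Pi$,*
$$\big|f(\hat u)+\mathbb E[c_u\mid\Pi]-f(u)\big|\le C\varepsilon\mathbf 1\{u\in6KA\}+R(u)+2(\delta(u)-\varepsilon L)_+ .$$

*Proof.* Add and subtract $T(f(u)-f(\hat u))$. By (6), the left side is at most $2(\delta(u)-\varepsilon L)_+$ plus the mean, under the virtual law, of
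$$D=\min\big(|f(\tilde u)-f(u)|,\,4\varepsilon L\big).$$
For irregular $u$ we use $D\le4\varepsilon L$.

Let $u$ be regular. Say that a round *succeeds* if its outcome satisfies $|y_j-s_j|\le h_j$ for all $j\in J$. As long as all rounds succeed, $s$ stays in $Q$, so $h_j\ge\eta s_j$. By Theorem 1 and Lemma 7, the probability that a given round is the first to fail is at most
$$\frac{C\,S(u)}{\tau^2\eta^2L}. \tag{11}$$

A successful round leaves side $j$ of the box with length at most $2\eta\beta_j$, where $\beta$ is the previous upper corner. In a coarse round, the new corner is therefore at most $s_j+\beta_j/4$. After $m-1$ successes,
$$\beta_j\le\tfrac43s_j+\sigma/6\le\tfrac32s_j.$$
Each further consecutive success leaves a side of length at most $3\eta s_j$. That side then lies in $[e^{-4\eta}s_j,e^{4\eta}s_j]$, since $\eta\le1/8$. The boxes are nested, so later failures cannot undo this inclusion.

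By (11), some coarse round fails with probability at most $Cm^3S(u)/L$. We can save one factor of $m$. Before a coarse round preceded only by successes, coordinate $j$ contributes $64s_j/\beta_j^2$ to the sum in Theorem 1. If the bound is summed over rounds using only $\beta_j\ge s_j$, the factor $m$ appears because coordinates that are already located keep being measured. We therefore complete the description of the coarse rounds with the following stopping rule:

> A coarse round measures only those coordinates whose current side $[\alpha_j,\beta_j]$ satisfies $\beta_j>\frac85\alpha_j$. The other sides are left unchanged, and the round is skipped if no coordinate qualifies.

A side that has stopped and contains $s_j$ lies in $[e^{-1/2}s_j,e^{1/2}s_j]$. So after $m$ coarse successes, every side lies in this interval and $\beta_j\le\frac85s_j$. A subsequent fine success leaves a side of length at most $3.2\eta s_j$. That side lies in $[e^{-\eta'}s_j,e^{\eta'}s_j]$, where $\eta'=\min(6\eta,1/2)$.

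To bound the coarse cost, follow coordinate $j$ through consecutive successes. While $\beta_j\ge4s_j$, each round at least halves $\beta_j$. Once $\beta_j<4s_j$, two more rounds give $\beta_j\le\frac32s_j$. A third gives a side of length at most $\frac38s_j$, hence $\beta_j\le\frac85\alpha_j$, and the coordinate stops. The sum of $s_j/\beta_j^2$ over the rounds in which $j$ is measured is thus at most $C/s_j$ along every successful path. Summing the conditional failure probabilities from Theorem 1, some coarse round fails with probability at most
$$Cm^2S(u)/L .$$
On this event we use $D\le1$.

Suppose now that all coarse rounds succeed. Lemma 7 gives $\rho(\tilde u,u)\le1$, so $D=0$ unless $u\in6KA$. If no fine round fails, then $D\le C\varepsilon$. If fine round $i$ is the first to fail, then $D\le C2^i\varepsilon$. For $i<I$ this follows from the success of round $i+1$. For $i=I$ it follows from $D\le\min(1,4\varepsilon L)\le16\cdot2^I\varepsilon$.

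Put $\kappa=1/(\varepsilon^2L)$. Using (11) and $1\wedge x\le x^{2/3}$, the fine failures contribute at most
$$C\varepsilon\sum_{i\ge0}2^i\big(\kappa S(u)(i+1)^44^{-i}\big)^{2/3}\le C\varepsilon(\kappa S(u))^{2/3},$$
and only when $u\in6KA$. The pointwise bound of the lemma therefore holds with
$$R=4\varepsilon L\,\mathbf 1_{\rm irregular}+C\,\mathbf 1_{H(4B\lambda)^c}\Big[\varepsilon(\kappa S)^{2/3}\mathbf 1\{\kappa S>1\}+\frac{m^2S}L\Big].$$

It remains to integrate, using Lemma 6. The first term gives at most $28\varepsilon Ld\sigma=28\Delta$. The second gives at most $C\varepsilon\kappa d=C\Delta$. For the third, $\mu(S>0)\le2\lambda d$, so
$$\int_{H(4B\lambda)^c}S\,d\mu\le\int_0^{M/\sigma}\min(2\lambda d,5d/x)\,dx\le Cd\log L .$$
Since $m\le C\log L$, the lemma follows. $\blacksquare$

**Lemma 9 (Concentration of the corrections).** *For each $A$,*
$$\mathbb P\Big(\Big|\sum_{u\in\Pi}\big(c_u-\mathbb E[c_u\mid\Pi]\big)\Big|>\Delta\ \Big|\ \Pi\Big)\le2e^{-2\sqrt d}.$$

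*Proof.* Condition on $\Pi$. At most $d\lambda$ points have $J(u)\ne\emptyset$, and $|c_u|\le w:=2\varepsilon Ld^{1/8}$.

Partition the local region into finitely many cells according to the coordinatewise comparisons with $\Pi$. The marked counts of $\Pi'$ in different cells are independent. A cell affects $c_u$ only if its points $z$ satisfy $z_j\le u_j$ for some $j\in J(u)$, which implies $\hat z_j\le\lambda$. A local point has fewer than $M$ such coordinates, and each $j$ belongs to at most $\lambda$ of the sets $J(u)$. So each cell affects at most $q=M\lambda$ corrections.

Finner's (1992) inequality states that $\mathbb E\prod_ug_u\le\prod_u(\mathbb Eg_u^q)^{1/q}$ when the $g_u\ge0$ are functions of independent variables, each variable entering at most $q$ of them. Together with Hoeffding's lemma, it shows that the centred sum is sub-Gaussian with variance proxy $d\lambda qw^2$. The probability is therefore at most
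$$2\exp\Big(-\frac{\Delta^2}{2dM\lambda^2w^2}\Big)=2\exp\Big(-\frac{d^{3/4}}{8ML^6}\Big)\le2e^{-2\sqrt d}.\qquad\blacksquare$$

**End of the proof of Theorem 2.** Apply (7), with $y=\sqrt d+6$, to $f$ and to $\mathbf 1_{6KA}$ for all $A\in\mathcal A$. Note that $y/\varepsilon\le C\Delta$ and $6K=k/4$. By (5), with probability at least $0.99$, every $A\in\mathcal A$ satisfies
$$\big|\Pi(f)-\tfrac32K\Lambda(A)\big|+\varepsilon\Pi(6KA)\le C\big(\varepsilon K\Lambda(A)+Kb_A+\Delta\big). \tag{12}$$

If $d<d_0$, then (6) gives $|f(\hat u)-f(u)|\le2\varepsilon\mathbf 1\{u\in6KA\}+2(\delta(u)-\varepsilon)_+$. Since $d/\varepsilon\le C\Delta$ in this case, Lemma 5, Markov's inequality and (12) give (4).

If $d\ge d_0$, Lemmas 5 and 8 and Markov's inequality show that, with probability at least $0.99$,
$$\sum_{u\in\Pi}\big[R(u)+2(\delta(u)-\varepsilon L)_+\big]\le C\big(\Delta+d(\log L)^3/L\big).$$
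Intersect this event with $\mathcal E$, with (12), and with the events of Lemma 9 for all $A\in\mathcal A$. Including the event $n_1+n_2>n$, the total failure probability is at most $0.03+6/d+2e^{-\sqrt d}\le0.1$. On the intersection,
$$\Big|\sum_{u\in\Pi}(f(\hat u)+c_u)-\tfrac32K\Lambda(A)\Big|\le C\Big(\varepsilon K\Lambda(A)+Kb_A+\Delta+\frac{d(\log L)^3}L\Big).$$
Dividing by $3K/2$ gives (4). $\blacksquare$

## 5 Discussion

Unknown margins multiply the worst-case number of extremes needed for a failure probability by a factor of order $d/\log d$. An arbitrary monotone system is no harder than the simplest one, which fails when any component does. In particular, its failure probability can be learned from fewer extremes per variable than there are variables.

The result has four limitations.

- For $d/\log d\lesssim k\lesssim d(\log\log d)^6/\log d$, the upper and lower bounds differ by at most a factor $(\log\log d)^3$. We have not closed this gap.
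- The guarantee covers a prescribed family of $e^{\sqrt d}$ sets, whereas Goix et al. (2015) bound a supremum over a whole box of thresholds.
- The bias $b$ involves all censored failure sets, so it can exceed the bias of the STDF alone. Like theirs, it tends to zero at a speed that (1) does not control.
- The constants are very large, and we make no claim of computational efficiency. A practical estimator with the same rate remains to be found.

## Appendix A. Proof of Theorem 1

**Lemma 10 (Estimating a phase).** *Let $\Xi$ be a Poisson process with finite intensity $\gamma$, let $\phi$ be bounded, measurable and real, and let $N\ge1$. There is a statistic $Y(\phi)$, depending only on $N$ and the nonzero values of $\phi$ on $\Xi$, such that*
$$|Y(\phi)|\le4^N,\qquad|\mathbb EY(\phi)|\le1,\qquad\big|\mathbb EY(\phi)-e^{i\gamma(\phi)}\big|\le21\,\gamma(\phi^2)/N .$$

*Proof.* For $|w|<1$, put $\zeta=(1-w)/(1+w)$, so that $\operatorname{Re}\zeta>0$. Define
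$$q_w(x)=\frac{ix}{1-i\zeta x},\qquad Z(w)=\prod_{z\in\Xi}\big(1+q_w(\phi(z))\big),\qquad F(w)=\exp\int q_w(\phi)\,d\gamma .$$
Both $Z$ and $F$ are analytic in the unit disc, and the Poisson product formula gives $\mathbb EZ=F$. For real $x$,
$$\operatorname{Re}q_w=-|q_w|^2\operatorname{Re}\zeta,\qquad|1+q_w|^2=1+(1-2\operatorname{Re}\zeta)|q_w|^2 .$$
The first identity gives $|F|\le1$ on the disc. The second gives $|Z|\le1$ for $|w|\le1/3$, where $\operatorname{Re}\zeta\ge1/2$. By Cauchy's formula, the Taylor coefficients satisfy $|Z_p|\le3^p$ and $\mathbb EZ_p=F_p$.

Next, $q_w(x)-ix=-x^2/(\zeta^{-1}-ix)$ and $\operatorname{Re}\zeta^{-1}=(1-|w|^2)/|1-w|^2$. The exponential is 1-Lipschitz on the closed left half-plane, so
$$\big|F(w)-e^{i\gamma(\phi)}\big|\le\frac{|1-w|^2}{1-|w|^2}\,\gamma(\phi^2). \tag{13}$$

Let $\mathcal K$ be the Fejér–Korovkin kernel, the probability density on $[-\pi,\pi]$ proportional to $\big|\sum_{p=0}^N\sin\frac{(p+1)\pi}{N+2}\,e^{ip\vartheta}\big|^2$. Its Fourier coefficients $\mathcal K_p$ vanish for $p>N$, and $\mathcal K_1=\cos\frac\pi{N+2}$. With $r=1-1/(2N)$, set
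$$Y(\phi)=\sum_{p=0}^N\mathcal K_p\,r^pZ_p .$$
Then $|Y|\le\sum_{p\le N}3^p\le4^N$. Also $\mathbb EY=\int F(re^{i\vartheta})\mathcal K(\vartheta)\,d\vartheta$, which has modulus at most one. Finally, the $\mathcal K$-average of the fraction in (13) is at most
$$2N\big[(1-r)^2+2(1-\mathcal K_1)\big]\le(\tfrac12+2\pi^2)/N\le21/N.\qquad\blacksquare$$

We turn to the theorem. Let $\mathcal F$ be the unitary Fourier transform with kernel $e^{i\langle\omega,y\rangle}$, and let
$$\chi(y)=\prod_jh_j^{-1/2}\cos\Big(\frac{\pi y_j}{2h_j}\Big)\mathbf 1\{|y_j|\le h_j\}.$$
Then $\|\chi\|_2=1$. Under the probability density $|\mathcal F\chi|^2$, the coordinates $\omega_j$ are independent and centred, with variances $\|\partial_j\chi\|_2^2=\pi^2/(4h_j^2)$.

Apply Lemma 10 to the first process, with $\gamma=\tau\nu$ and $\phi_\omega=\tau^{-1}\sum_j\omega_j\mathbf 1_{A_j}$. Note that $\gamma(\phi_\omega)=\langle\omega,s\rangle$. Define $\Psi\in L^2(\mathbb R^m)$ by
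$$\mathcal F\Psi(\omega)=Y(\phi_\omega)\,\mathcal F\chi(\omega),$$
and define $\Psi'$ likewise from the second process. Both depend continuously on $h$ in $L^2$. Plancherel's identity gives $\|\Psi\|_2\le4^N$ and $\|\mathbb E\Psi\|_2\le1$.

Let $\mathsf m$ have density $\operatorname{Re}(\Psi\overline{\Psi'})$ on $\mathbb R^m$, with the mass at $\dagger$ chosen to make the total equal to one. Then $\|\mathsf m\|\le1+2\cdot16^N\le33^N$. By independence, $\mathbb E\mathsf m$ has density $|\mathbb E\Psi|^2$ and mass $1-\|\mathbb E\Psi\|_2^2\ge0$ at $\dagger$. This proves items 1 and 2.

The unit vector $\chi(\cdot-s)$ is supported on the box in item 3, and its transform is $e^{i\langle\omega,s\rangle}\mathcal F\chi$. Put $a=\langle\mathbb E\Psi,\chi(\cdot-s)\rangle$. Lemma 10 gives
$$|a-1|\le\frac{21}{\tau N}\int\sum_{j,j'}\omega_j\omega_{j'}\,\nu(A_j\cap A_{j'})\,|\mathcal F\chi|^2\,d\omega=\frac{21\pi^2}{4\tau N}\sum_j\frac{s_j}{h_j^2}.$$
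The off-diagonal terms integrate to zero, which is why the overlaps do not matter. By Cauchy–Schwarz, the box has $\mathbb E\mathsf m$-mass at least $|a|^2\ge1-2|a-1|$. This proves item 3. $\blacksquare$

## Appendix B. Proof of Theorem 3

We embed the estimation of an $L_1$ distance, and then use the two-prior method of Lepski et al. (1999) and Jiao et al. (2018), with explicit priors.

**The distributions.** Put $m=d-1$, and let $e_j$ be the coordinate vectors. For $w\in(0,\infty)^m$, write $\Sigma=\sum_jw_j$. With $V$ uniform on $[0,1]$, let $Q_w$ be the sum of the following measures:

- $2n$ times the law of $V\mathbf 1$;
- for each $j\le m$, $4k$ times the law of $V\mathbf 1+e_j$;
- for each $j\le m$, $w_j$ times the law of $V\mathbf 1+2e_j+2e_d$.

Let $Z\ge2n$ be the total mass, and $P_w=Q_w/Z$. The margins of $P_w$ are continuous.

Suppose $4k\le\Sigma\le6k$. Then $Z\le4n$, so $Zu_j\le4k$ for $u\in[0,k/n]^d$. For $j\le m$, the event $\{U^j\le u_j\}$ lies within the two components indexed by $j$. It fills the component of weight $w_j$ first, from $V=1$ downwards. The event $\{U^d\le u_d\}$ takes the top fraction $Zu_d/\Sigma$ of each component of weight $w_j$. Within each pair of components the two events are nested, so
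$$\tilde F(u)=\sum_{j\le m}\max(u_j,\,u_dw_j/\Sigma),\qquad u\in[0,k/n]^d.$$
This expression is homogeneous. It therefore equals $l(u)$, so $b(k/n)=0$ and
$$l(x^*)=1+\frac12\sum_{j\le m}\Big|\frac{w_j}\Sigma-\frac1m\Big|\le2 .$$

**The priors.** Let $g$ be the probability density proportional to $(\sin(\xi/8)/\xi)^4$. It is even and has a finite second moment. Its characteristic function $\hat g$ is nonnegative and supported on $[-1/2,1/2]$. Hence $g_\pm(\xi)=g(\xi)(1\pm\cos\xi)$ are even probability densities.

Let $a_\pm$ be their first absolute moments. From $|\xi|=\pi^{-1}\int(1-\cos\omega\xi)\,\omega^{-2}d\omega$, we get
$$a:=a_--a_+=\frac1\pi\int\frac{\hat g(\omega-1)+\hat g(\omega+1)}{\omega^2}\,d\omega>0 .$$

Draw $\xi_1,\dots,\xi_m$ independently from $g_+$, or from $g_-$. With $L=\log d$, set
$$\eta=\sqrt{\frac m{320kL}},\qquad w_j=\frac{5k}m(1+\eta\xi_j)^2=\Big(v+\frac{\xi_j}{8\sqrt L}\Big)^2,\qquad v=\sqrt{5k/m}.$$
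Use bars for averages over $j$. Since $\sum_j|w_j/\Sigma-w_j/(5k)|=|\Sigma/(5k)-1|=|2\eta\bar\xi+\eta^2\overline{\xi^2}|$, we have
$$\big|l(x^*)-1-\eta\overline{|\xi|}\big|\le\eta|\bar\xi|+\eta^2\overline{\xi^2}.$$
The hypotheses make $m$ large and $\eta$ small. By the law of large numbers, each prior gives probability at least $0.99$ to the event
$$4k\le\Sigma\le6k,\qquad|l(x^*)-1-\eta a_\pm|\le\eta a/8. \tag{14}$$

**The priors cannot be distinguished.** Observe a Poisson process of intensity $Q_w$. Its counts in the components of weight $w_j$ are sufficient, and they are independent Poisson variables with means $w_j$. Put $p_r(z)=e^{-z^2}z^{2r}/r!$. For one count, the total variation distance between the two mixtures is at most
$$\sum_{r\ge0}\Big|\int p_r\Big(v+\frac\xi{8\sqrt L}\Big)g(\xi)e^{i\xi}\,d\xi\Big| .$$
The integrands are entire, and
$$\sum_r|p_r(z)|=e^{2(\operatorname{Im}z)^2},\qquad|g(\xi+iy)|\le Ce^{|y|/2}\min(1,\xi^{-4}).$$
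Shifting the contour to $\operatorname{Im}\xi=8L$ bounds the sum by $Ce^{2L+4L-8L}=Cd^{-2}$. For all the counts together, the distance is at most $C/d$.

**Conclusion.** Suppose that $\hat l$ has relative error at most $\eta a/8$, with probability above $2/3$, for every distribution with $b(k/n)=0$. The Poisson process has at least $n$ points except with probability $2/n$. In that case, $n$ of them chosen at random form a sample from $P_w$.

By (14), comparing $\hat l$ with $1+\eta(a_++a_-)/2$ identifies the prior, with error probability at most $1/3+0.01+2/n$ under each. The two error probabilities must sum to at least $1-C/d$, which is a contradiction for large $d$. $\blacksquare$

## Appendix C. Note on the bias

If $\tilde F=l$ on $[0,t]^d$, inclusion–exclusion shows that the law of $(U^j\wedge t)_j$ agrees with the corresponding image of $\Lambda$, away from the point $t\mathbf 1$. Hence $b(t)=0$.

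In general, fix $\eta>0$. Cut $[0,\infty]$ at the points $(1+\eta)^{-i}$, $i\ge0$, stopping at the first one below $\eta$, and form the product cells. By (1) and inclusion–exclusion, $s^{-1}\mathbb P(U\in s\,\cdot)$ converges to $\Lambda$ on each of these finitely many cells other than $[1,\infty]^d$. That last cell meets no failure set.

If $A$ is censored, the cells meeting both $A$ and its complement are contained in
$$\{\min_ju_j\le\eta\}\ \cup\ \big((1+\eta)A\setminus(1+\eta)^{-1}A\big).$$
This set has $\Lambda$-mass at most $d\eta+2\eta\Lambda(A)\le3d\eta$. Therefore $\limsup_{t\to0}b(t)\le3d\eta$, and $\eta$ is arbitrary.
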